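# A Short Proof of the Bayesian Rate Bounds for the Robust Verification of Autonomous Robots

Claude

*Autonomous unpublished manuscript*

**Abstract – A robot that verifies its own mission needs rate estimates for events it has never observed, such as catastrophic failures. The main theorem of Zhao, Gerasimou, Calinescu, Imrie, Robu and Flynn supplies them. It gives the sharp bounds on the posterior mean rate over all priors that assign prescribed probabilities to finitely many intervals. Here we prove both bounds with one short argument, which uses the sign of a single derivative and the fact that a function cannot lie everywhere below its mean. The proof covers arbitrary priors and an unbounded last interval. It needs no Jensen-type inequality, finite-support reduction theorem or fixed-point characterisation. It also gives the lower bound in closed form for any number of intervals, and shows exactly when the upper bound is attained.**

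## 1 Introduction

Robots working in hazardous environments are often verified by analysing continuous-time Markov chains, whose transition rates must be learnt during the mission. Some transitions model *singular* events, which have not yet occurred. Their estimated rates depend strongly on the prior, and a complete prior is rarely available.

Zhao et al. [1] address this problem with *Bayesian inference using partial priors* (BIPP). The analyst states only how likely the rate is to lie in each of $m$ intervals. Their main result, [1, Theorem 1], expresses the extreme posterior means consistent with this information as two $m$-dimensional optimisation problems.

The proof in [1] changes variable from the rate to the likelihood and establishes a concavity lemma. It then treats the two bounds in separate propositions, using the mean value theorem for integrals, Jensen's inequality and a converse of Jensen's inequality [2]. For bounded rates, another route is available through general results on extremal priors [3–5], which first reduce the problem to discrete priors and then locate the optimal support points.

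In this paper, we show that neither route is needed. We take an arbitrary prior and subtract its own posterior mean from the rate, a device familiar from fractional programming [6] and Bayesian sensitivity analysis [7, 8]. This separates the intervals, and one comparison in each interval gives both bounds.

We first state the theorem and two corollaries, and illustrate them on an example. We then compare the argument with earlier work. The Methods section contains the proofs, which use none of the cited results.

## 2 Bayesian framework with partial priors

### 2.1 Learning the rate of a singular event

Suppose that an event with unknown rate $\Lambda$ has not occurred during an exposure time $t>0$. The likelihood is $l(\lambda)=e^{-\lambda t}$, and the posterior mean rate is

$$
\frac{\mathbb E[\Lambda\, l(\Lambda)]}{\mathbb E[l(\Lambda)]},\tag{1}
$$

where the expectations are taken under the prior.

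Fix $m\ge 2$, thresholds $0\le\epsilon_0<\epsilon_1<\dots<\epsilon_m\le\infty$, and probabilities $\theta_1,\dots,\theta_m>0$ with sum 1. Let $I_i$ be the set of real numbers in $(\epsilon_{i-1},\epsilon_i]$. A prior, which may be any Borel probability distribution, is *admissible* if

$$
\Pr(\Lambda\in I_i)=\theta_i\qquad(1\le i\le m).\tag{2}
$$

We write $\lambda_l$ and $\lambda_u$ for the infimum and supremum of (1) over all admissible priors.

As in [1], both $l(\lambda)$ and $\lambda l(\lambda)$ take their limiting value 0 at $\lambda=\infty$. They are then bounded and continuous on the compact interval $[0,\infty]$.

### 2.2 Interval bounds for singular events

Let $I=I_1\times\dots\times I_m$, and let $\bar I=[\epsilon_0,\epsilon_1]\times\dots\times[\epsilon_{m-1},\epsilon_m]$ be its closure in $[0,\infty]^m$. For $x\in[0,1]^m$ and $b\in\bar I$, define

$$
L(x)=\frac{\sum_{i=1}^m\theta_i\,[\,x_i\,\epsilon_{i-1}l(\epsilon_{i-1})+(1-x_i)\,\epsilon_i l(\epsilon_i)\,]}{\sum_{i=1}^m\theta_i\,[\,x_i\,l(\epsilon_{i-1})+(1-x_i)\,l(\epsilon_i)\,]},
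\qquad
U(b)=\frac{\sum_{i=1}^m\theta_i\,b_i\,l(b_i)}{\sum_{i=1}^m\theta_i\,l(b_i)}.
$$

The denominators here and in (1) are all at least $\theta_1 l(\epsilon_1)>0$.

**Theorem 1** (Zhao et al. [1]). *The extreme posterior mean rates are*

$$
\lambda_l=\min_{x\in[0,1]^m}L(x),
\qquad
\lambda_u=\sup_{b\in I}U(b)=\max_{b\in\bar I}U(b).\tag{3}
$$

The proof is in Section 5.1.

The statement in [1] writes the supremum over $I$ as a maximum, although the proof of its Proposition 1 notes that the value may be only a supremum. Formula (3) makes this reading explicit, and Corollary 2 determines when the maximum over $I$ exists.

Our proof also shows that neither bound requires an $m$-dimensional search. For the lower bound, it suffices to omit one threshold at a time.

**Corollary 1.** *For every $m\ge2$,*

$$
\lambda_l=\min_{1\le k\le m}U(\epsilon_0,\dots,\epsilon_{k-1},\epsilon_{k+1},\dots,\epsilon_m).\tag{4}
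$$

*If $\epsilon_m=\infty$, the term $k=m$ can be dropped.*

For real $s$, let $p(s)\in\bar I$ be the vector whose $i$-th coordinate is the point of $[\epsilon_{i-1},\epsilon_i]$ nearest to $s$.

**Corollary 2.** *The unique maximiser of $U$ on $\bar I$ is $p(\lambda_u+1/t)$. Hence $\lambda_u=\max_{s\ge0}U(p(s))$, and $U$ has a maximum on $I$ if and only if $\lambda_u+1/t>\epsilon_{m-1}$.*

Both corollaries are proved in Section 5.2.

## 3 Results: Exact bounds for a three-interval prior

Take $t=1$, thresholds $(\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3)=(0,1,3,\infty)$ and $\theta_1=\theta_2=\theta_3=1/3$.

### 3.1 Lower bound

Corollary 1 gives

$$
\lambda_l=\min\{U(0,3,\infty),\,U(0,1,\infty)\}
=\min\Big\{\frac{3}{e^3+1},\,\frac1{e+1}\Big\}
=\frac3{e^3+1}\approx0.142.
$$

The same two candidates appear in the formula for $m=3$ in [1, Corollary 1]. The case condition printed there selects the larger one, $1/(e+1)\approx0.269$, and its inequality sign should be reversed. This misprint does not affect Theorem 1.

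### 3.2 Upper bound

The function $(\lambda-2)e^{-\lambda}$ increases up to $\lambda=3$ and decreases afterwards. Every $b\in\bar I$ therefore satisfies

$$
\sum_{i=1}^3(b_i-2)\,l(b_i)\le-e^{-1}+2e^{-3}<0,
$$

so $\lambda_u<2$. By Corollary 2, the unique maximiser is $(1,\lambda_u+1,3)$. Substituting it into $U$ gives

$$
1-\lambda_u+e^{-\lambda_u}+(3-\lambda_u)e^{-2}=0,
$$

whose only root is $\lambda_u\approx1.446$. The last coordinate of the maximiser lies outside $I_3=(3,\infty)$. Thus the supremum over $I$ in (3) cannot in general be replaced by a maximum.

## 4 Discussion & Conclusions

Theorem 1 is due to Zhao et al. [1], whose method builds on the conservative Bayesian inference of Bishop et al. [9]. Their proof represents the numerator and denominator of (1) by two different mean-value points in each interval. The change of variable, the concavity lemma and the two Jensen-type inequalities serve to relate these points. We combine the numerator and denominator into one integrand at the start, so all these steps disappear.

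Replacing a ratio $N/D$ by a difference $N-cD$ is not our idea. It underlies Dinkelbach's method [6], Lavine's linearisation [7] and Walley's generalised Bayes rule [8]. Inequality (6) below is essentially one improvement step of Dinkelbach's method in each direction, started from an arbitrary prior. Our contribution is to observe that this one step, together with the shape of the integrand, is enough for Theorem 1.

The closest general results concern priors with fixed probabilities on a partition. The reduction to one support point per cell, which is the content of the upper bound in (3), goes back at least to Moreno and Cano [3]. Salako and Muhammad give versions for compact domains in [4, Proposition 1] and [5, Proposition 2.2], the latter through a barycentric representation and a rank-pruning argument. They then characterise the optimal support points by a fixed-point condition on the Dinkelbach difference [5, Theorem 2.9].

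Those results are far more general than ours. To obtain Theorem 1 from them, however, one needs the reduction, the fixed-point theorem, the derivative computation (5) and an additional step for $\epsilon_m=\infty$. Of these, our proof keeps only the derivative computation. The support patterns in our corollaries have Bernoulli counterparts in [4, Theorem 1 and Corollary 1], where the pattern matching our Corollary 2 is also credited to D. Wright.

The argument has one limitation. Its upper-bound half does not depend on the shape of the likelihood, but its lower-bound half does. After $n\ge1$ observed events, the integrand becomes $(\lambda-c)\lambda^ne^{-\lambda t}$, which has a minimum inside $(0,c)$. Comparing endpoints is then no longer enough. That setting lies outside Theorem 1, which concerns events that have not been observed.

## 5 Methods

### 5.1 BIPP theorem proof

**Proof of Theorem 1.** Take any admissible prior and let $c$ be its posterior mean. Put $h(\lambda)=(\lambda-c)\,l(\lambda)$ and $\mu_i=\mathbb E[h(\Lambda)\mid\Lambda\in I_i]$. By (1) and (2), $\sum_i\theta_i\mu_i=\mathbb E[h(\Lambda)]=0$. Since

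$$
h'(\lambda)=\bigl(1-t(\lambda-c)\bigr)\,l(\lambda),\tag{5}
$$

the function $h$ increases up to $c+1/t$ and decreases afterwards. Its minimum on $[\epsilon_{i-1},\epsilon_i]$ is therefore attained at an endpoint $a_i$, and so $h(a_i)\le\mu_i$. Also, $h$ cannot be strictly below its mean $\mu_i$ throughout $I_i$, so $\mu_i\le h(b_i)$ for some $b_i\in I_i$. Multiplying by $\theta_i$ and summing gives

$$
\sum_{i=1}^m\theta_i(a_i-c)\,l(a_i)\;\le\;0\;\le\;\sum_{i=1}^m\theta_i(b_i-c)\,l(b_i),
$$

that is,

$$
U(a)\le c\le U(b).\tag{6}
$$

Here $U(a)=L(x)$, where $x_i=1$ if $a_i=\epsilon_{i-1}$ and $x_i=0$ otherwise. As the prior was arbitrary, $\lambda_l\ge\min_{\{0,1\}^m}L$ and $\lambda_u\le\sup_I U$.

Conversely, for any $b\in I$, the prior with mass $\theta_i$ at each $b_i$ is admissible and has posterior mean $U(b)$. Hence $\lambda_u=\sup_I U$. This equals $\max_{\bar I}U$, because $U$ is continuous on the compact closure $\bar I$.

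For any $x\in[0,1]^m$, place masses $x_i\theta_i$ and $(1-x_i)\theta_i$ at two points of each $I_i$, and let these points tend to $\epsilon_{i-1}$ and $\epsilon_i$, respectively. These priors are admissible and their posterior means tend to $L(x)$, so $\lambda_l\le L(x)$. Hence $\lambda_l=\min_{[0,1]^m}L$, and the minimum is attained in $\{0,1\}^m$. ∎

### 5.2 Corollary proofs

**Proof of Corollary 1.** Each term in (4) is a value of $L$, and is therefore at least $\lambda_l$. By (6), it suffices to show that the vector $a$ in Section 5.1 is always one of the vectors in (4).

Let $s=c+1/t$. By (5), $a_i$ is the left endpoint when $\epsilon_i\le s$, and the right endpoint when $\epsilon_{i-1}\ge s$. At most one interval lies between these two groups. Hence, for some $0\le k\le m$, we have $a_i=\epsilon_{i-1}$ for $i\le k$ and $a_i=\epsilon_i$ for $i>k$.

Moreover, $k\ge1$. This is immediate if $\epsilon_1\le s$. Otherwise $\epsilon_0<c<\epsilon_1$, so $h(\epsilon_0)<0<h(\epsilon_1)$ and again $a_1=\epsilon_0$. This proves (4).

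Finally, the term $k=m$ is a weighted average of $\epsilon_0,\dots,\epsilon_{m-1}$. When $\epsilon_m=\infty$, the term $k=m-1$ is the same average with its largest entry removed, and is therefore smaller. ∎

**Proof of Corollary 2.** Define $h$ as in Section 5.1, but with $c=\lambda_u$, and let $s=\lambda_u+1/t$. By Theorem 1, $\sum_i\theta_ih(b_i)\le0$ on $\bar I$, with equality exactly at the maximisers of $U$, and such maximisers exist. Thus $b$ maximises $U$ if and only if it maximises this sum, that is, if and only if each $b_i$ maximises $h$ on $[\epsilon_{i-1},\epsilon_i]$.

By (5), $h$ is strictly increasing before $s$ and strictly decreasing after it. The unique maximiser is therefore $p(s)$. Its $i$-th coordinate belongs to $I_i$ exactly when $s>\epsilon_{i-1}$, so $p(s)\in I$ exactly when $s>\epsilon_{m-1}$. ∎

## References

1. X. Zhao, S. Gerasimou, R. Calinescu, C. Imrie, V. Robu and D. Flynn. Bayesian learning for the robust verification of autonomous robots. *Communications Engineering* 3 (2024). Statements and numbering refer to arXiv:2303.08476.
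2. P. Lah and M. Ribarič. Converse of Jensen's inequality for convex functions. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.* 412–460, 201–205 (1973).
3. E. Moreno and J. A. Cano. Robust Bayesian analysis with ε-contaminations partially known. *Journal of the Royal Statistical Society, Series B* 53, 143–155 (1991).
4. K. Salako and R. T. Muhammad. Conservative software reliability assessments using collections of Bayesian inference problems. arXiv:2511.07038 (2025).
5. K. Salako and R. T. Muhammad. Fixed-point characterisations of extremal distributions under partial distributional constraints. arXiv:2608.04315 (2026).
6. W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 492–498 (1967).
7. M. Lavine. Sensitivity in Bayesian statistics: the prior and the likelihood. *Journal of the American Statistical Association* 86, 396–399 (1991).
8. P. Walley. *Statistical Reasoning with Imprecise Probabilities.* Chapman and Hall (1991).
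9. P. Bishop, R. Bloomfield, B. Littlewood, A. Povyakalo and D. Wright. Toward a formalism for conservative claims about the dependability of software-based systems. *IEEE Transactions on Software Engineering* 37, 708–717 (2011).
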